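\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Uniq}{\mathrm{Uniq}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\rem}{\medskip\noindent\underline{\textit{Remark}:} }

\title{Sharp limits on BROJA unique information\\ as a signature of causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chiang, Liu, Peach and Barahona identify the causal neighbors of a variable as the sources that have unique information about it relative to all remaining variables. Their correspondence assumes that this signature is positive for every neighbor. Here we determine how large it can be, for finite variables and the unique information of Bertschinger, Rauh, Olbrich, Jost and Ay (BROJA). For a target with a fixed number $q$ of states and $n$ neighbors, the best possible strength of the weakest signature is $n^{-(q+1)/(q-1)+o(1)}$. The upper bound allows arbitrary dependence among the neighbors and arbitrarily large finite alphabets for them. For a binary target the optimum is $(\pi^2/4+o(1))\,n^{-3}$ nats. The corresponding optimum for conditional mutual information has order $1/n$. For a binary target in a polytree the optimum falls to $2^{-\Theta(n)}$, and if all conditional probabilities are at least $\beta$, only $O(\log(1/\beta))$ neighbors have any unique information. The upper bounds extend to every non-negative decomposition whose unique information depends only on the source--target marginals.
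\end{abstract}

\section{Introduction}

A local method of causal discovery reads the neighbors of a variable from quantities attached to that variable. Its usefulness depends on how far those quantities stay from zero when an edge is present. For conditional mutual information the limit is simple. A target with $q$ states has entropy at most $\log q$, so by the chain rule one of any $n$ neighbors has conditional mutual information at most $(\log q)/n$ for some conditioning set. A star of noisy copies attains this order.

Partial Information Decomposition (PID) separates the information that sources carry about a target into redundant, unique and synergistic parts \citep{wb}. \citet{chiang} use it to describe causal neighborhoods. They compare each source with a supervariable made of all the other sources, and show that positive unique information marks parents and children in Bayesian networks, and also co-heads in Bayesian hypergraphs. Positivity for true neighbors comes from an assumption, which they call persistent relevance. They name reliable inference from finite samples as an open direction, and this calls for a version of the assumption with a margin.

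Here we determine the largest margin that such a version could offer for the measure of \citet{broja}. The question is an extremal problem: how strongly can each of $n$ sources outperform all the others combined? The chain rule gives $(\log q)/n$ again, and we know of no earlier improvement. A source with unique information must, however, be better than the rest at some decision problem, and a target with few states supports only a limited number of substantially different problems. We turn this observation into matching bounds.

Our contributions, all for finite variables and this measure, are: (i) We show that the optimal margin is $n^{-(q+1)/(q-1)+o(1)}$ for every fixed $q$. (ii) For binary targets we find the leading constant and prove that the cube roots of the signatures have a bounded sum. (iii) For binary targets in polytrees we show that the optimal margin is exponentially small, and that persistent relevance fails at high degree unless some conditional probability is exponentially small. (iv) We show that this exponential decay is not forced for ternary targets.

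\section{Preliminaries}

All observed variables take finitely many values. Logarithms are natural unless marked otherwise, and $[n]=\{1,\dots,n\}$.

\subsection{Partial Information Decomposition}

The BROJA unique information of a source $X$ about a target $T$, relative to a source $Z$, is
\begin{equation}\label{eq:broja}
\Uniq(X\setminus Z;T)=\min_{\mathbb{Q}} I_{\mathbb{Q}}(X;T\mid Z),
\end{equation}
where $\mathbb{Q}$ ranges over the joint laws with the given $(T,X)$ and $(T,Z)$ marginals \citep{broja}. It cannot increase when variables are added to $Z$, and on fixed alphabets it is continuous in the joint law \citep{rauh19}.

\rem In any non-negative bivariate PID, unique information is at most $I(X;T\mid Z)$. If it depends only on the two source--target marginals, it is therefore at most \eqref{eq:broja}, as \citet{broja} observed. All our upper bounds thus apply to every such measure, including that of \citet{wb} and the minimum mutual information measure.

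\subsection{Bayesian networks and signatures}

A Bayesian network is a law that factorizes as $\prod_i\Prob(X_i\mid \mathrm{pa}(X_i))$ over a directed acyclic graph (DAG). It is faithful if its conditional independences are exactly the d-separations of the graph. For any DAG and any alphabets of size at least two, faithful parameters are dense \citep{meek}. A polytree is a DAG whose skeleton has no cycle.

Given a target $T$ in a system of variables, the \emph{signature} of another variable $X$ is $\Uniq(X\setminus Z;T)$, where $Z$ collects all variables except $X$ and $T$. Persistent relevance \citep[Assumption~1]{chiang} requires a positive signature whenever $X$ and $T$ are dependent under every conditioning set. In a faithful network it requires a positive signature for every neighbor.

\section{The Strength of PID Signatures}

We first define the extremal quantity and give the dual formula on which the proofs rest. We then treat general networks and polytrees in turn. The proofs are in Appendix~\ref{app:proofs}.

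\begin{definition}[Optimal margin]
For sources $X_1,\dots,X_n$ with $n\ge2$, let $X_{-j}=(X_k)_{k\ne j}$ and $U_j=\Uniq(X_j\setminus X_{-j};T)$. Define
\[
\delta_q(n)=\sup\ \min_{j\in[n]}U_j ,
\]
where the supremum runs over all finite source alphabets and all joint laws in which $T$ has $q$ states.
\end{definition}

Let $\Sigma\subset\mathbb{R}^q$ be the probability simplex, and let $p_X\in\Sigma$ be the posterior law of $T$ given $X$. Put $\Phi(x)=\sum_t x_t\log x_t$. Let $\cC$ be the class of continuous functions $\Psi$ on $\Sigma$ such that both $\Psi$ and $\Phi-\Psi$ are convex.

\begin{lemma}[Dual form of unique information]\label{lem:dual}
\[
\Uniq(X\setminus Z;T)=\sup_{\Psi\in\cC}\ \bigl(\E\Psi(p_X)-\E\Psi(p_Z)\bigr).
\]
\end{lemma}
\begin{proof}See Section~\ref{pf:dual} of the appendix.\end{proof}

\subsection{Signatures in general networks and hypergraphs}

Our main result gives the exponent of the optimal margin for every target alphabet.

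\begin{theorem}[Optimal exponent]\label{thm:main}
For every $q\ge2$ and $\varepsilon>0$ there are constants $c_q,C_{q,\varepsilon}>0$ such that, for all $n\ge2$,
\[
c_q\,n^{-\frac{q+1}{q-1}}\ \le\ \delta_q(n)\ \le\ C_{q,\varepsilon}\,n^{-\frac{q+1}{q-1}+\varepsilon}.
\]
\end{theorem}
\begin{proof}See Sections~\ref{pf:seg} and~\ref{pf:main} of the appendix.\end{proof}

In the construction, each source refines the posterior inside its own cell of $\Sigma$. The cell has probability $1/n$ and diameter of order $n^{-1/(q-1)}$, and the information gained is the probability times the squared diameter. The upper bound must exclude every other arrangement, including sources that move the posterior over long distances or interact synergistically. We first pass to a single posterior martingale in which each step is detected almost exclusively by its own test function. We then reduce the steps to line segments, and bound how many segments convex functions can distinguish in this way.

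For binary targets we can say more.

\begin{theorem}[Binary targets]\label{thm:binary}
If $T$ is binary, then for every $n\ge2$ and every joint law,
\[
\sum_{j=1}^n U_j^{1/3}\le(2\pi^2)^{1/3}.
\]
Moreover $\delta_2(n)=(\pi^2/4+o(1))\,n^{-3}$, and binary sources attain this asymptotic value.
\end{theorem}
\begin{proof}See Section~\ref{pf:binary} of the appendix.\end{proof}

These bounds translate directly to causal structures.

\begin{corollary}[Margins of causal neighbors]\label{cor:net}
Let $T$ have $q$ states in a Bayesian network or hypergraph. Among any $n\ge2$ of its parents, children or co-heads, one has signature at most $\delta_q(n)$. For every $\delta<\delta_q(n)$ there is a faithful Bayesian network in which a target with $q$ states has exactly $n$ neighbors, all with signature greater than $\delta$.
\end{corollary}
\begin{proof}
Enlarging the competing source from the other $n-1$ chosen variables to the whole remainder cannot increase unique information. For the converse, take a law with $\min_jU_j>\delta$ and perturb it to a law faithful to a complete DAG on $T,X_1,\dots,X_n$.
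\end{proof}

\rem There is a binary star in which every edge has conditional mutual information at least $1/(16n)$ under every conditioning set (Appendix~\ref{app:cmi}). At a binary target, the best margin of unique information is therefore smaller than the best margin of conditional mutual information by a factor of order $n^2$.

\subsection{Signatures in polytrees}

The constructions above use strongly dependent sources. In a polytree the parents of a target are independent, and its children are independent given the target. For binary targets this changes the rate.

\begin{theorem}[Binary targets in polytrees]\label{thm:poly}
Let $T$ be a binary variable with $n\ge2$ neighbors in a polytree Bayesian network.
\begin{enumerate}[label=(\roman*)]
\item If every entry of every conditional probability table is at least $\beta>0$, then at most $12\log_2(1/\beta)+6$ neighbors have a positive signature.
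\item Without any condition on the tables, some neighbor has signature at most $4\cdot2^{-n/48}$.
\end{enumerate}
Conversely, for every $n\ge2$ there is a faithful star of binary variables in which all $n$ leaves have signature at least $2^{-8n}/9$ about the center.
\end{theorem}
\begin{proof}See Section~\ref{pf:poly} of the appendix.\end{proof}

By (i), persistent relevance fails in \emph{every} faithful polytree with entries at least $\beta$ that has a binary node of degree above $12\log_2(1/\beta)+6$. Where the assumption does hold at high degree, (ii) makes it expensive to confirm from data.

\begin{corollary}[Cost of detecting a signature]\label{cor:samples}
Let $\Prob$ be a polytree Bayesian network with a binary target of degree $n\ge2$. There are a neighbor $X$ and a law $\Prob'$ on the same alphabets, not necessarily a polytree, such that $X$ has zero signature under $\Prob'$ and any test that distinguishes $\Prob$ from $\Prob'$ with both error probabilities at most $1/3$ needs at least $2^{n/96}/5$ independent samples.
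\end{corollary}
\begin{proof}See Section~\ref{pf:samples} of the appendix.\end{proof}

The restriction to binary targets cannot be removed from Theorem~\ref{thm:poly}.

\begin{proposition}[Ternary targets in polytrees]\label{prop:ternary}
There is $c>0$ such that, for all large $n$, some faithful star with a ternary center and $n$ binary children gives every child a signature of at least $c\,n^{-10}$ about the center.
\end{proposition}
\begin{proof}See Section~\ref{pf:ternary} of the appendix.\end{proof}

\section{Related Works}

BROJA unique information vanishes exactly when the competing source dominates in the order of \citet{blackwell}, and it is known to vanish often \citep{broja,rauh19}. In jointly Gaussian systems with a scalar target, one of two sources always has none \citep{barrett}. For a binary target with full-support marginals, the same holds whenever the minimum in \eqref{eq:broja} is attained in the interior \citep{rsj}. \citet{liardi} survey these measures and their properties. Those results concern a single pair of sources, whereas the signatures of \citet{chiang} require $n$ overlapping comparisons to succeed together.

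The closest quantitative result comes from channel quantization. \citet{kt} show that a channel with $q$ inputs and $n$ output letters has two letters whose merger loses $O(n^{-(q+1)/(q-1)})$ information. Our lower-bound constructions follow the geometry of that problem. Their bound does not yield ours, since deleting one of $n$ sources merges many letters at once in an output alphabet of unrestricted size.

Several of our tools have precedents. Lemma~\ref{lem:dual} is a form of the convex duality for \eqref{eq:broja} studied by \citet{makkeh}, and parallels the duality for bounded Hessians of \citet{bb}. Comparing binary experiments by threshold decisions is classical \citep{blackwell,br}. The proof of Theorem~\ref{thm:main} uses a variant of bold play \citep{ds}, the support function of a lift zonoid \citep{km}, and a cluster-growing argument in the spirit of \citet{awerbuch}.

\section{Discussion}

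Our results are consistent with the neighbor characterization of \citet{chiang}, which is conditional on persistent relevance. They show how far it can be strengthened. For BROJA unique information, no distributional assumption can give all $n$ neighbors a margin with a better exponent than $(q+1)/(q-1)$. For binary targets in polytrees, none can give a polynomial margin.

Some questions remain. For $q\ge3$ we do not know whether the factor $n^{\varepsilon}$ in Theorem~\ref{thm:main} can be removed. We have not determined the base of the exponential in Theorem~\ref{thm:poly}, or the optimal polytree exponent for $q\ge3$. Finally, our bounds do not cover measures of unique information that depend on more than the source--target marginals.

\appendix

\section{Additional Information}
\subsection{The margin of conditional mutual information}\label{app:cmi}

Let $T$ be a uniform sign. Given $T$, let $X_1,\dots,X_n$ be independent signs with mean $\rho T$, where $\rho^2=1/(4n)$. Fix $j$ and $C\subseteq[n]\setminus\{j\}$. Conditional independence and the $\chi^2$ bound on relative entropy give $I(T;X_C)\le n\rho^2=1/4$. Pinsker's inequality gives $\E[\E(T\mid X_C)^2]\le2I(T;X_C)\le1/2$, and a second application gives
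\[
I(X_j;T\mid X_C)\ge\frac{\rho^2}{2}\,\E\operatorname{Var}(T\mid X_C)\ge\frac1{16n}.
\]

\section{Proofs}\label{app:proofs}

If $M,M'$ are random points of $\Sigma$ with $\E[M'\mid M]=M$, Jensen's inequality gives, for every $\Psi\in\cC$,
\begin{equation}\label{eq:jensen}
0\le\E\Psi(M')-\E\Psi(M)\le\E\Phi(M')-\E\Phi(M)\le\log q .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:dual}}\label{pf:dual}

\textbf{Direction 1} ($\ge$). The laws of $p_X$ and $p_Z$ are the same under every feasible $\mathbb{Q}$. By \eqref{eq:jensen},
\[
\E\Psi(p_X)-\E\Psi(p_Z)\le\E_{\mathbb{Q}}\Psi(p_{(X,Z)})-\E\Psi(p_Z)\le I_{\mathbb{Q}}(X;T\mid Z).
\]

\noindent\textbf{Direction 2} ($\le$). Write $\mathbb{Q}(t,x,z)=\Prob(t,z)W_z(x\mid t)$. The objective in \eqref{eq:broja} is continuous and convex on the compact convex set of channels $(W_z)_z$. Introduce multipliers $\psi(t,x)$ for the constraint on the $(T,X)$ marginal. The minimax theorem gives
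\[
\Uniq(X\setminus Z;T)=\sup_\psi\bigl(\E\psi(T,X)-\E\Psi_\psi(p_Z)\bigr),
\]
where
\[
\Psi_\psi(p)=\max_W\Bigl(\sum_{t,x}p_tW(x\mid t)\psi(t,x)-I(p,W)\Bigr)
\]
and $I(p,W)$ is the mutual information of the channel $W$ with input law $p$.

The function $\Psi_\psi$ is continuous, and it is convex because $I(p,W)$ is concave in $p$. Also, $(\Phi-\Psi_\psi)(p)$ is the minimum of $-H(T\mid X)-\E\psi(T,X)$ over joint laws with $T$-marginal $p$. That expression is convex in the joint law, so its minimum is convex in $p$. Hence $\Psi_\psi\in\cC$. Finally, channels with constant output show that $\E\psi(T,X)\le\E\Psi_\psi(p_X)$. \qed

\subsection{A packing lemma for segments}\label{pf:seg}

For $x\pm v\in\Sigma$ define the midpoint gap
\[
D_\Psi(x,v)=\tfrac12\Psi(x+v)+\tfrac12\Psi(x-v)-\Psi(x).
\]
The gap $D_\Phi(x,v)$ is the average of the relative entropies of $x+v$ and $x-v$ from $x$. Therefore, for $\Psi\in\cC$,
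\begin{equation}\label{eq:chi}
0\le D_\Psi(x,v)\le D_\Phi(x,v)\le\sum_tv_t^2/x_t .
\end{equation}
We abbreviate $D_{\Psi_j}$ to $D_j$.

\begin{lemma}[Packing of segments]\label{lem:seg}
Let $g\ge1$ be an integer, $K=10^{4^g}$, $0<\kappa\le1$ and $\xi\in(0,1]^q$. Put
\[
\Omega=\{x\in\Sigma:\ \xi_t/2\le x_t\le3\xi_t\text{ for all }t\}.
\]
For each $j$ in a finite set $J$, let $x_j\pm v_j\in\Omega$ and $\Psi_j\in\cC$. Suppose that
\[
D_j(x_j,v_j)\ge K\kappa\quad\text{for all }j,\qquad D_j(x_k,v_k)\le\kappa\quad\text{for all }k\ne j .
\]
Then $|J|\le C_{q,g}\,\kappa^{-\frac{q-1}{2}(1+1/g)}$.
\end{lemma}

\begin{proof}
\textbf{Cells.} Put $\omega_t=\min\{\xi_t/2,\sqrt{\kappa\xi_t/(2q)}\}$ and $\|y\|=\max_t|y_t|/\omega_t$. Let $t^*$ maximize $\xi_t$, so that it also maximizes $\omega_t$. Divide the range of each coordinate $t\ne t^*$ into intervals of length $\omega_t/(2q)$. Since coordinates sum to one, this partitions $\Omega$ into $m\le C_q\kappa^{-(q-1)/2}$ cells of $\|\cdot\|$-diameter at most $1/2$.

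\textbf{Comparable points.} For $A\subseteq J$, let $\mathcal F_A$ consist of the functions $F=\Psi_j-L+2\kappa$, where $j\in A$ and $L$ is affine with $L\le\Psi_j$ on $\Sigma$. Every such $F$ is convex and at least $2\kappa$. For any $j\in A$ and $x\in\Omega$, a supporting affine function gives such an $F$ with $F(x)=2\kappa$.

Write $x\sim_\lambda y$ if $\lambda^{-1}\le F(x)/F(y)\le\lambda$ for all $F\in\mathcal F_A$. The factors multiply along chains, and the relation persists when $A$ shrinks. From $F(x+v)=2F(x)+2D_j(x,v)-F(x-v)$ we get
\begin{equation}\label{eq:double}
D_j(x,v)\le\kappa\quad\Longrightarrow\quad F(x\pm v)\le2F(x)
\end{equation}
for every $F$ built from $\Psi_j$. We need two further facts about points of $\Omega$.
\begin{enumerate}[label=(\alph*)]
\item \emph{If $\|x-y\|\le1$, then $x\sim_2y$.} With $v=y-x$ we have $|v_t|\le\xi_t/2\le x_t$, so $x-v\in\Sigma$. Equation~\eqref{eq:chi} gives $D_j(x,v)\le\kappa$. Apply \eqref{eq:double}, then exchange $x$ and $y$.
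\item \emph{If $\lambda\ge1$ and $F(b)\le\lambda F(x)$ for all $F\in\mathcal F_A$, then $z=(x+b)/2$ satisfies $z\sim_{\lambda+1}x$.} Convexity gives $F(z)\le(\lambda+1)F(x)$. For each $j\in A$, the choice with $F(x)=2\kappa$ gives $D_j(z,(b-x)/2)\le(\lambda-1)\kappa$. So every $F\in\mathcal F_A$ satisfies $F(x)\le2F(z)+2(\lambda-1)\kappa\le(\lambda+1)F(z)$.
\end{enumerate}

\textbf{Growth of clusters.} Suppose that $|J|>6\cdot4^gm^{1+1/g}$. For $i=0,\dots,g$ we construct $A_i\subseteq J$ with $|A_i|\ge4^{-i}|J|$, and a number $V_i\ge1$, with the following property. Put $\lambda_i=10^{(4^i-1)/3}$. For each $j\in A_i$ there is a set $Y_j\subset\Omega$ of at least $V_i$ points, at pairwise distances above $1/2$, such that $y\sim_{\lambda_i}x_j$ relative to $A_i$ for all $y\in Y_j$. Start with $A_0=J$, $V_0=1$ and $Y_j=\{x_j\}$.

Given stage $i<g$, write $A,V,\lambda$ for its data. Choose a maximal set of centers $u\in A$ such that no two satisfy $x_u\sim_{2\lambda^2}x_{u'}$. By (a), the sets $Y_u$ of different centers meet no common cell. Each meets at least $V$ cells, so there are at most $m/V$ centers. Assign each $j\in A$ to a center $u$ with $x_j\sim_{2\lambda^2}x_u$. This partitions $A$ into clusters.

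Each segment $j$ has an endpoint $b_j$ at distance above $1$ from all endpoints of the other segments in its cluster. To see this, take $F$ built from $\Psi_j$ with $F(x_j)=2\kappa$. For $k\ne j$ in the cluster, $F(x_k)\le8\lambda^4\kappa$, and \eqref{eq:double} gives $F(x_k\pm v_k)\le16\lambda^4\kappa$. If each endpoint of segment $j$ were within distance $1$ of such a point, (a) would give $D_j(x_j,v_j)\le32\lambda^4\kappa<K\kappa$, a contradiction.

Discard the clusters with fewer than $|A|V/(2m)$ members. This removes at most half of $A$, and every remaining cluster has at least two members. From a remaining cluster of size $s$, retire $\lfloor s/2\rfloor\ge s/3$ members and put the others in $A_{i+1}$. Then $|A_{i+1}|\ge|A|/4$.

Let $k$ be a retired member of the cluster with center $u$. Since $k\notin A_{i+1}$, equation~\eqref{eq:double} gives $F(b_k)\le2F(x_k)\le4\lambda^2F(x_u)$ for all $F\in\mathcal F_{A_{i+1}}$. By (b), $z_k=(x_u+b_k)/2$ satisfies $z_k\sim_{5\lambda^2}x_u$ relative to $A_{i+1}$. Hence $z_k\sim_{10\lambda^4}x_j$ for every $j$ in the cluster, and $10\lambda^4=\lambda_{i+1}$. The points $z_k$ of one cluster lie in $\Omega$ and have pairwise distances above $1/2$. They serve as the new sets $Y_j$, with
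\[
V_{i+1}=\frac{|A_i|V_i}{6m}>m^{1/g}V_i .
\]

After $g$ stages, some $Y_j$ has more than $m$ points, no two in the same cell. This is impossible, so $|J|\le6\cdot4^gm^{1+1/g}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\subsubsection*{Lower bound}

Let $|\cdot|$ be the Euclidean norm. With $r=c\,n^{-1/(q-1)}$ and $c=c(q)$ small, there are points $z_1,\dots,z_n\in\Sigma$ with all coordinates at least $r$ and pairwise distances above $4r$. Fix a unit vector $e$ whose coordinates sum to zero. Let $B$ be uniform on $[n]$, and let $\sigma$ be an independent uniform sign. Given both, let $T$ have law $z_B+\sigma re$. Put $X_j=(B,\sigma\mathbf 1\{B=j\})$.

Define $\psi(s)=2r^2+2(s-r)_+^2$ for $0\le s\le2r$, and $\psi(s)=s^2$ for $s\ge2r$. Set
\[
\Psi_j(x)=\frac14\Bigl(|x|^2+\sum_{k\ne j}\bigl(\psi(|x-z_k|)-|x-z_k|^2\bigr)\Bigr).
\]
The correction terms have disjoint supports. The function $\Psi_j$ is continuously differentiable and piecewise smooth, with Hessian between $0$ and the identity. The Hessian of $\Phi$ is $\mathrm{diag}(1/x_t)$, which dominates the identity, so $\Psi_j\in\cC$.

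For $k\ne j$, the function $\Psi_j$ is affine within distance $r$ of $z_k$. Hence $\E\Psi_j(p_{X_{-j}})=\E\Psi_j(z_B)$. On the other hand, $\E\Psi_j(p_{X_j})=\E\Psi_j(z_B)+r^2/(4n)$. Lemma~\ref{lem:dual} gives $U_j\ge r^2/(4n)$ for every $j$, which is the lower bound.

\subsubsection*{Upper bound}

Fix an integer $g\ge1$ and put $K=10^{4^g}$. Constants may depend on $q$ and $g$, and we may take $n$ large. Write $2\delta=\min_jU_j$. Since $(q+1)/(q-1)\le3$, we may assume $\delta\ge n^{-4}$. Put
\[
\gamma=n^{-6},\qquad L=C_0(\log n)^{q+1},\qquad \eta=\frac1{64KL},
\]
where $C_0=C_0(q)$ is large enough for the count in Step~5.

\medskip\noindent\textbf{Step 1: moving away from the boundary.}
By Lemma~\ref{lem:dual}, choose $\Psi_j\in\cC$ with $\E\Psi_j(p_{X_j})-\E\Psi_j(p_{X_{-j}})\ge3\delta/2$. Subtract an affine function so that $\Psi_j$ vanishes at the vertices of $\Sigma$. Then $\Psi_j$ and $\Phi-\Psi_j$ both take values in $[-\log q,0]$.

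Let $x'=(1-q\gamma)x+\gamma\mathbf 1$. By convexity, each of these two functions increases by at most $q\gamma\log q$ from $x$ to $x'$. Their sum $\Phi$ changes by $O(\gamma\log n)$. Hence $|\Psi_j(x')-\Psi_j(x)|=O(\gamma\log n)\le\delta/4$.

For $S\subseteq[n]$ put $f_j(S)=\E\Psi_j(p_{X_S}')$. The map $x\mapsto x'$ is affine, so by \eqref{eq:jensen} the function $f_j$ is monotone in $S$ and has oscillation at most $\log q$. Also,
\[
f_j(\{j\})-f_j([n]\setminus\{j\})\ge\delta .
\]

\medskip\noindent\textbf{Step 2: reduction to one martingale.}
Give the sources independent uniform labels in $[\Lambda]$, and let $S_i$ be the set of sources with label at most $i$. For a fixed $j$ and $0\le i\le\Lambda$, put
\[
\alpha_i=f_j(S_i\cup\{j\})-f_j([n]\setminus\{j\}),\qquad
\beta_i=f_j(\{j\})-f_j(S_i\setminus\{j\}).
\]
Both sequences lie in $[\delta,\log q]$. The first is nondecreasing, the second is nonincreasing, and neither depends on the label of $j$. Call $i$ \emph{good for $j$} if $\alpha_i\le(1+\eta)\alpha_{i-1}$ and $\beta_{i-1}\le(1+\eta)\beta_i$. Only $O(\eta^{-1}\log n)$ values of $i$ are not good. So for a suitable $\Lambda=O(\eta^{-1}\log n)$, each source receives a label that is good for it with probability at least $1/2$.

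Fix a labeling and a label $i$ that is both carried by and good for each of $N\ge n/(2\Lambda)$ sources. Rename these sources $1,\dots,N$. For $j\in[N]$ put
\[
a_j=f_j(S_{i-1}\cup\{j\})-f_j(S_{i-1})\ \ge\ \max\{\alpha_{i-1},\beta_{i-1}\}\ \ge\ \delta .
\]
Goodness gives
\[
f_j(S_i\setminus\{j\})-f_j(S_{i-1})\le\eta a_j,\qquad
f_j(S_i)-f_j(S_{i-1}\cup\{j\})\le\eta a_j .
\]
For $0\le k\le N$, let $M_k$ be the shifted posterior $p'$ given the sources in $S_{i-1}\cup[k]$. This is a finitely valued martingale with all coordinates at least $\gamma$. Put $\Gamma_j(k)=\E\Psi_j(M_k)-\E\Psi_j(M_{k-1})$. Monotonicity of $f_j$ and the last display give
\begin{equation}\label{eq:diag}
\Gamma_j(j)\ge(1-\eta)a_j,\qquad
\sum_{k\ne j}\Gamma_j(k)\le2\eta a_j,\qquad
\sum_k\Gamma_j(k)\le(1+\eta)a_j .
\end{equation}

Append a terminal point $Q$ to the martingale. Given the past, $Q$ is the $t$-th vertex of $\Sigma$ with probability $\gamma(M_N)_t$, and otherwise $Q=M_N$. This last step increases $\E\Phi$ by at most $\gamma\log q$. By \eqref{eq:jensen} and \eqref{eq:diag},
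\begin{equation}\label{eq:total}
\E\Psi_j(Q)-\E\Psi_j(M_0)\le2a_j .
\end{equation}

\medskip\noindent\textbf{Step 3: refinement into fair steps.}
We generate $(M_0,\dots,M_N,Q)$ by a finer process. Its passage from $M_{k-1}$ to $M_k$ is called phase $k$.

Given $M_0,\dots,M_{k-1}$, the law of $M_k$ is a mixture of laws that have mean $M_{k-1}$ and at most $q$ atoms. Indeed, the laws on a finite set with a given mean form a polytope defined by $q$ equations. Draw one of these laws. Realize it by at most $q-1$ two-point martingale \emph{moves}, each going either to the next atom or to the mean of the atoms after it.

Realize a move with endpoints $b,b'$ by \emph{fair steps} $x\to x\pm v$, each sign having probability $1/2$. Here $v$ is as long as possible subject to $x\pm v\in[b,b']$ and $|v_t|\le x_t/2$ for all $t$. Call a step \emph{ordinary} if one of $x\pm v$ is an endpoint. An ordinary step ends the move with probability at least $1/2$. Any other step has $|v_t|=x_t/2\ge\gamma/2$ for some $t$, and a bounded martingale makes only finitely many such steps. So the move ends almost surely. By optional stopping, it reaches each endpoint with the correct probability. Bounded convergence gives
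\begin{equation}\label{eq:sumsteps}
\Gamma_j(k)=\E\sum_{\text{steps }(x,v)\text{ of phase }k}D_j(x,v).
\end{equation}

At any time, let $\nu$ be the conditional law of $Q$ given the history of this process. Its mean is the current position $x$, and it gives each vertex mass at least $\gamma^2$. Thus
\[
\|y\|_\nu=\int|\langle y,z\rangle|\,\nu(dz)
\]
is a norm on $\mathbb{R}^q$, and $\gamma^2\|y\|_1\le\|y\|_\nu\le\|y\|_1$.

Put $\ell=\lceil\log_2n\rceil$ and $\theta=1/(8q\ell)$. Call a step \emph{short} if $|\langle y,v\rangle|\le\theta\|y\|_\nu$ for all $y$, and \emph{long} otherwise. Taking $y$ to be a coordinate vector shows that a short step has $|v_t|\le\theta x_t$, so it is ordinary.

\medskip\noindent\textbf{Step 4: short steps contribute little and long steps are few.}
The compact convex set $\{\int\varphi(z)z\,\nu(dz):|\varphi|\le1\}$ has support function $\|\cdot\|_\nu$. A short step therefore has $v=\theta\int\varphi(z)z\,\nu(dz)$ for some $|\varphi|\le1$. Summing coordinates gives $\int\varphi\,d\nu=0$. Hence $(1\pm\varphi)\nu$ are probability measures and
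\[
x\pm v=(1-\theta)x+\theta\int z\,(1\pm\varphi(z))\,\nu(dz).
\]
Applying Jensen's inequality to both signs and averaging gives
\begin{equation}\label{eq:short}
D_j(x,v)\le\theta\Bigl(\int\Psi_j\,d\nu-\Psi_j(x)\Bigr)\qquad\text{for every short step.}
\end{equation}

To count long steps, define
\[
h_\nu(y)=\int\Bigl(|\langle y,z\rangle|+\tfrac12\langle y,z\rangle\Bigr)\nu(dz),\qquad
W(\nu)=-\log\int_{\mathbb{R}^q}e^{-h_\nu(y)}\,dy .
\]
We have $\frac12\|y\|_\nu\le h_\nu(y)\le\frac32\|y\|_\nu$, so $W$ stays in an interval of length $q\log(3/\gamma^2)$. Since $h_\nu$ is linear in $\nu$, H\"older's inequality shows that $W$ is concave. So $W(\nu)$ is a bounded supermartingale along the process.

At a fair step, $\nu=(\nu_++\nu_-)/2$, where $\nu_\pm$ has mean $x\pm v$. Put $u=h_{\nu_+}-h_\nu=h_\nu-h_{\nu_-}$. Let $Y,Y'$ be independent with density proportional to $e^{-h_\nu}$. The expected decrease of $W$ at this step is
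\begin{equation}\label{eq:drop}
\tfrac12\log\bigl(\E e^{u(Y)}\,\E e^{-u(Y)}\bigr)
=\tfrac12\log\E\cosh\bigl(u(Y)-u(Y')\bigr)
\ge\tfrac12\log\bigl(1+\operatorname{Var}u(Y)\bigr).
\end{equation}
Both $u$ and $h_\nu$ are positively homogeneous. The variable $h_\nu(Y)$ has the Gamma law of shape $q$, with variance $q$ and second moment $q(q+1)$, and it is independent of $Y/h_\nu(Y)$. Conditioning on the latter gives $\operatorname{Var}u(Y)\ge\E u(Y)^2/(q+1)$.

Let $\mathcal B$ be the unit ball of $\|\cdot\|_\nu$. We have $\int e^{-h_\nu}\le2^qq!\operatorname{vol}\mathcal B$. Since $u(y)-u(-y)=\langle y,v\rangle$, we also have
\[
\int u^2e^{-h_\nu}\ge e^{-3/2}\int_{\mathcal B}u^2\ge\frac{e^{-3/2}}4\int_{\mathcal B}\langle y,v\rangle^2\,dy .
\]
If the step is long, some $y_0\in\mathcal B$ has $\langle y_0,v\rangle>\theta$. The set $(y_0+\mathcal B)/2\subseteq\mathcal B$ has centroid $y_0/2$, so the last integral is at least $2^{-q}(\theta/2)^2\operatorname{vol}\mathcal B$. Thus \eqref{eq:drop} is at least $c_q\theta^2$ at every long step. The expected number of long steps in the whole process is therefore $O(\theta^{-2}\log n)=O(\log^3n)$.

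\emph{Keep} all long steps, and all ordinary steps that come after the $\ell$-th ordinary step of their move. The expected number of the latter is at most $Nq2^{1-\ell}\le2q$.

A step of phase $j$ that is not kept is short. It occupies one of at most $q\ell$ slots, indexed by its move and by its rank among the ordinary steps of that move. For each slot, stop just before that step, or at the end of the phase if the step does not occur. At this stopping time the bracket in \eqref{eq:short} is non-negative, and its expectation is at most $2a_j$ by \eqref{eq:jensen} and \eqref{eq:total}. The steps that are not kept therefore contribute at most $2q\ell\theta a_j=a_j/4$ to $\Gamma_j(j)$.

Let $\rho_k$ be the expected counting measure of the kept steps $(x,v)$ of phase $k$, and let $|\rho_k|$ be its mass. From \eqref{eq:diag} and \eqref{eq:sumsteps},
\begin{equation}\label{eq:rho}
\int D_j\,d\rho_j\ge\frac{a_j}2,\qquad
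\sum_{k\ne j}\int D_j\,d\rho_k\le2\eta a_j,\qquad
\sum_k|\rho_k|=O(\log^3n).
\end{equation}

\medskip\noindent\textbf{Step 5: one segment for each source.}
At least $N/2$ indices $j$ satisfy $|\rho_j|=O(N^{-1}\log^3n)$, which is at most $1$ for large $n$. Consider such a $j$. The steps with $D_j<\delta/4$ contribute at most $a_j/4$ to $\int D_j\,d\rho_j$, and \eqref{eq:chi} gives $D_j\le1/4$ for every step.

Classify the remaining steps by the dyadic interval $[\tau,2\tau)$ containing $D_j(x,v)$ and the dyadic intervals $[\xi_t,2\xi_t)$ containing the coordinates $x_t$. Since $\delta\ge n^{-4}$ and $x_t\ge n^{-6}$, there are at most $L$ classes when $C_0$ is large enough. One class $E_j$ therefore satisfies $\tau\rho_j(E_j)\ge a_j/(8L)$. Its mass lies in one of $O(\log n)$ dyadic intervals $[\mu,2\mu)$.

So there is a set $J_0$ of at least $cN/(L\log n)$ indices that share $(\tau,\xi,\mu)$. For $j\in J_0$,
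\begin{equation}\label{eq:final}
\delta\le a_j\le16L\tau\mu,\qquad \mu=O(N^{-1}\log^3n).
\end{equation}

For each $k\in J_0$, draw $(x_k,v_k)$ from the normalized restriction of $\rho_k$ to $E_k$. Then $D_j(x_j,v_j)\ge\tau$, and \eqref{eq:rho} and \eqref{eq:final} give
\[
\E\sum_{k\in J_0\setminus\{j\}}D_j(x_k,v_k)\le\frac{2\eta a_j}{\mu}\le32\eta L\tau=\frac{\tau}{2K}.
\]
By Markov's inequality, there is an outcome in which this sum is at most $\tau/K$ for all $j$ in a set $J\subseteq J_0$ with $|J|\ge|J_0|/2$. Since $|v_t|\le x_t/2$ at every step, all the segments lie in the set $\Omega$ determined by $\xi$. Lemma~\ref{lem:seg} applies with $\kappa=\tau/K$.

Both $N$ and $|J|$ are at least $n/(\log n)^{O(1)}$. The lemma gives $\tau\le(\log n)^{O(1)}n^{-\frac{2}{q-1}\cdot\frac{g}{g+1}}$, and \eqref{eq:final} then gives
\[
\delta\le(\log n)^{O(1)}\,n^{-1-\frac{2}{q-1}\cdot\frac{g}{g+1}} .
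\]
Choosing $g$ large in terms of $\varepsilon$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:binary}}\label{pf:binary}

For $T\in\{0,1\}$, identify $p_X$ with $\Prob(T=1\mid X)$ and put
\[
V_X(s)=\E(p_X-s)_+=\max_{A\in\sigma(X)}\E[(T-s)\mathbf 1_A].
\]
The class $\cC$ is described by $0\le\Psi''(s)\le1/(s(1-s))$, and $\E\Psi(p_X)-\E\Psi(p_Z)=\int_0^1\Psi''(V_X-V_Z)$. Writing $V_j=V_{X_j}$ and $V_{-j}=V_{X_{-j}}$, Lemma~\ref{lem:dual} becomes
\begin{equation}\label{eq:integral}
U_j=\int_0^1\bigl(V_j(s)-V_{-j}(s)\bigr)_+\frac{ds}{s(1-s)} .
\end{equation}

\noindent\textbf{The cube-root inequality.}
The envelope $V=\max_kV_k$ is convex and piecewise linear, with slope $-1$ to the left of $0$ and slope $0$ to the right of $1$. So $\mu=V''$ is a probability measure. Since $V_{-j}\ge V_k$ for $k\ne j$, the integrand in \eqref{eq:integral} vanishes outside
\[
O_j=\{s:V_j(s)>\max_{k\ne j}V_k(s)\}.
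\]
These are disjoint open subsets of $(0,1)$.

Let $I=(a,b)$ be a component of $O_j$. Some $V_k$ with $k\ne j$ touches $V$ at $a$. Hence $V_{-j}(s)\ge V(a)+V'(a-)(s-a)$ on $I$, and similarly $V_{-j}(s)\ge V(b)-V'(b+)(b-s)$. Also, $V_j=V$ lies below its chord on $I$. It follows that
\begin{equation}\label{eq:tent}
V_j(s)-V_{-j}(s)\le\min\{A(s-a),\,B(b-s)\}\qquad(s\in I),
\end{equation}
for some $A,B\ge0$ with $A+B=\mu(\bar I)$.

Let $\ell(I)=\int_I(s(1-s))^{-1/2}ds$, so that $\ell((0,1))=\pi$. For $s\in I$ we have $\min\{s-a,b-s\}\le\sqrt{s(1-s)}\,\ell(I)$: use $s-a$ when $s\le1/2$ and $b-s$ otherwise. The contribution $c_I$ of $I$ to \eqref{eq:integral} is therefore at most $\mu(\bar I)\ell(I)^2$. Each point lies in at most two of the closures $\bar I$, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_jU_j^{1/3}\le\sum_Ic_I^{1/3}\le\Bigl(\sum_I\mu(\bar I)\Bigr)^{1/3}\Bigl(\sum_I\ell(I)\Bigr)^{2/3}\le(2\pi^2)^{1/3}.
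\end{equation}

\noindent\textbf{The constant, from above.}
Fix a small $\varepsilon>0$. Remove the at most $\pi/\varepsilon$ indices that have a component with $\ell(I)>\varepsilon$. The remaining components within $\ell$-distance $\sqrt\varepsilon$ of $\{0,1\}$ have total length at most $4\sqrt\varepsilon$. As in \eqref{eq:holder}, they contribute at most $(32\varepsilon)^{1/3}$ to $\sum_Ic_I^{1/3}$.

On every other remaining component, $s(1-s)$ varies by a factor $1+O(\sqrt\varepsilon)$. The triangle in \eqref{eq:tent} has area at most $(A+B)(b-a)^2/8$, so $c_I\le(1+O(\sqrt\varepsilon))\mu(\bar I)\ell(I)^2/8$. Applying H\"older's inequality again,
\[
(n-\pi/\varepsilon)\min_jU_j^{1/3}\le(1+O(\sqrt\varepsilon))(\pi^2/4)^{1/3}+(32\varepsilon)^{1/3}.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\limsup n^3\delta_2(n)\le\pi^2/4$.

\medskip\noindent\textbf{The constant, from below.}
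For $0\le i\le n$, put $\phi_i=\varepsilon+i(\pi-2\varepsilon)/n$ and $s_i=\sin^2(\phi_i/2)$. Let $B$ be uniform on $\{0,\dots,n\}$, let $\Prob(T=1\mid B)=s_B$, and put $X_j=\mathbf 1\{B\ge j\}$. For $s\in[s_{j-1},s_j]$, the event $\{X_j=1\}$ is optimal among all events determined by $B$. The source $X_{-j}$ reveals $B$, except that it merges the values $j-1$ and $j$. On this interval, therefore,
\[
V_j(s)-V_{-j}(s)=\frac{\min\{s-s_{j-1},\,s_j-s\}}{n+1}.
\]
The interval has $\ell$-length $(\pi-2\varepsilon)/n$. Equation~\eqref{eq:integral} gives $U_j\ge(1-o(1))(\pi-2\varepsilon)^2/(4n^3)$, uniformly in $j$. Let $\varepsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}\label{pf:poly}

We may assume that $T$ is not constant. By d-separation, the parents of $T$ are mutually independent under $\mu=\Prob$, and its children are mutually independent under $\mu=\Prob(\cdot\mid T=0)$. Take one of these two groups with its measure $\mu$. Let $X_1,\dots,X_r$ be its members with positive signature, and let $Z_j$ collect all variables other than $T$ and $X_j$.

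\medskip\noindent\textbf{Winning events.}
Let $s_j$ maximize $V_{X_j}-V_{Z_j}$, and call the maximum $\Delta_j$. It is positive by \eqref{eq:integral}. Comparing with full and with no knowledge of $T$ gives $V_{X_j}(s)-V_{Z_j}(s)\le s(1-s)$. So $\Delta_j\le1-s_j$, and
\begin{equation}\label{eq:sqrt}
\Uniq(X_j\setminus Z_j;T)\le\int_0^1\frac{\sqrt{\Delta_j\,s(1-s)}}{s(1-s)}\,ds=\pi\sqrt{\Delta_j}.
\end{equation}

Let $E_j\in\sigma(X_j)$ attain $V_{X_j}(s_j)$, and put $m_j=\mu(E_j)$. Define
\[
u_j(A)=\Prob(A,T=1)-\lambda_j\mu(A),
\]
where $\lambda_j=s_j$ for parents and $\lambda_j=\Prob(T=0)s_j/(1-s_j)$ for children. Then $\E[(T-s_j)\mathbf 1_A]$ equals $u_j(A)$ for parents and $(1-s_j)u_j(A)$ for children. In both cases $0<\lambda_j\le1/\Delta_j$ and
\begin{equation}\label{eq:win}
u_j(E_j)\ge u_j(A)+\Delta_j\qquad\text{for all }A\in\sigma(Z_j).
\end{equation}
Adding the comparisons of $E_j$ with $E_k$ and of $E_k$ with $E_j$ gives
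\begin{equation}\label{eq:order}
(\lambda_k-\lambda_j)(m_j-m_k)\ge\Delta_j+\Delta_k\qquad(j\ne k).
\end{equation}
So we can number the sources with $\lambda_1<\dots<\lambda_r$ and $m_1>\dots>m_r$.

\medskip\noindent\textbf{Four sources.}
We claim that, for $i<k<l<j$,
\begin{equation}\label{eq:four}
m_j<m_km_l\qquad\text{or}\qquad1-m_i<(1-m_k)(1-m_l).
\end{equation}
Otherwise, independence gives $\mu(E_k\cap E_l)\le m_j$ and $\mu(E_k\cup E_l)\ge m_i$. By \eqref{eq:win}, $u_j(E_j)>u_j(E_k\cap E_l)$. Lowering $\lambda_j$ to $\lambda_l$ favors the event of larger measure, so
\[
u_l(E_l)>u_l(E_j)>u_l(E_k\cap E_l).
\]
Likewise $u_i(E_i)>u_i(E_k\cup E_l)$, and raising $\lambda_i$ to $\lambda_k$ gives
\[
u_k(E_k)>u_k(E_i)>u_k(E_k\cup E_l).
\]
Thus $G=E_l\setminus E_k$ satisfies $u_l(G)>0>u_k(G)$. This contradicts $\lambda_k<\lambda_l$ and proves \eqref{eq:four}.

Put $o(m)=m/(1-m)$, and note that $o(m^2)<o(m)/2$ for $0<m<1$. When all four measures lie in $(0,1)$, the first alternative in \eqref{eq:four} gives $o(m_j)<o(m_k)/2$, and the second gives $o(m_i)>2o(m_l)$. Either way, $o(m_i)>2o(m_j)$. The odds thus halve within every three steps of the sequence. Consequently,
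\begin{equation}\label{eq:count}
\#\{j:\ b\le m_j\le1-b\}\le6\log_2(1/b)+3\qquad(0<b\le1/2).
\end{equation}

\noindent\textbf{Part (i).}
By \eqref{eq:win}, $E_j$ is neither empty nor the whole space. The $\mu$-probability of each value of $X_j$ is an average of entries of its table, so $\beta\le m_j\le1-\beta$. Apply \eqref{eq:count} to both groups.

\medskip\noindent\textbf{Part (ii).}
We may assume that all signatures are positive. One group then has $r\ge n/2$. Put $\Delta=\min_j\Delta_j$ in this group. From \eqref{eq:order} and $0<\lambda_j\le1/\Delta$ we get $m_j-m_{j+1}\ge2\Delta^2$. So $m_2,\dots,m_{r-1}$ lie in $[\Delta^2,1-\Delta^2]$, and \eqref{eq:count} gives $r-2\le12\log_2(1/\Delta)+3$. By \eqref{eq:sqrt}, some signature is at most $\pi2^{-(r-5)/24}\le4\cdot2^{-n/48}$.

\medskip\noindent\textbf{The example.}
Let $T$ be uniform, with conditionally independent binary children given by
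\[
\Prob(X_j=1\mid T=1)=a_j=8^{-n-j},\qquad\Prob(X_j=1\mid T=0)=4^{-j}a_j .
\]
Put $\lambda=s/(1-s)$. For any source $Y$,
\[
V_Y(s)=\frac{G_Y(\lambda)}{2(1+\lambda)},\qquad
G_Y(\lambda)=\sum_y\bigl(\Prob(y\mid T=1)-\lambda\Prob(y\mid T=0)\bigr)_+ .
\]
Take $4^{j-1}\le\lambda\le2\cdot4^{j-1}$. Then $G_{X_j}(\lambda)\ge a_j/2$. A value of $X_{-j}$ with no ones, or with a single one at a position $k<j$, has likelihood ratio at most $4^{j-1}$ and contributes nothing to $G_{X_{-j}}$. Given $T=1$, the other values have total probability at most
\[
\sum_{k>j}a_k+\tfrac12\Bigl(\sum_ka_k\Bigr)^2\le\frac{a_j}7+\frac{a_j}{98}.
\]
So $G_{X_j}-G_{X_{-j}}\ge a_j/3$ on this range. Since $ds/(s(1-s))=d\lambda/\lambda$ and $1+\lambda\le4^j$, equation~\eqref{eq:integral} gives $U_j\ge a_j4^{-j}(\log2)/6>2^{-8n}/9$. The strict inequality survives a small perturbation to faithful parameters. \qed

\subsection{Proof of Corollary~\ref{cor:samples}}\label{pf:samples}

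Let $X$ be a neighbor with signature $U\le4\cdot2^{-n/48}$, let $Z$ be the remainder, and let $\mathbb{Q}$ attain \eqref{eq:broja}. Put $\mathbb{Q}'(t,x,z)=\Prob(t,z)\mathbb{Q}(x\mid z)$. The relative entropy of $\mathbb{Q}$ from $\mathbb{Q}'$ is $U$. By Pinsker's inequality, the $(T,X)$ marginals of $\Prob$ and $\mathbb{Q}'$ are within total variation $\sqrt{U/2}$, and they have the same $T$-marginal.

Starting from $\Prob$, use a maximal coupling given $T$ to change $X$, with probability at most $\sqrt{U/2}$, so that $(T,X)$ acquires its law under $\mathbb{Q}'$. Call the resulting law $\Prob'$. Then $\mathbb{Q}'$ is feasible in \eqref{eq:broja} for $\Prob'$, so the signature of $X$ under $\Prob'$ is zero. A test on $N$ samples with both errors at most $1/3$ requires $N\sqrt{U/2}\ge1/3$. Hence $N\ge2^{n/96}/5$. \qed

\subsection{Proof of Proposition~\ref{prop:ternary}}\label{pf:ternary}

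Let $T$ be uniform on three states, and let $z_0$ be the center of $\Sigma$. Let $e_1,\dots,e_n$ be equally spaced unit vectors parallel to $\Sigma$, and put $z_j=z_0+e_j/4$. These points lie in the interior of $\Sigma$. Set $\kappa=(1-\cos(2\pi/n))/8$ and $\varepsilon=\kappa^2/(12n^2)$. Let the children be conditionally independent with $\Prob(X_j=1\mid T=t)=\varepsilon(z_j)_t$.

The function $\Psi_j(x)=\frac12(\langle e_j,x-z_j\rangle+\kappa)_+^2$ belongs to $\cC$ and takes values in $[0,1]$. The event $X_j=1$ has probability $\varepsilon/3$ and posterior $z_j$, so $\E\Psi_j(p_{X_j})\ge\varepsilon\kappa^2/6$.

For $n\ge4$ and every $k\in\{0,\dots,n\}\setminus\{j\}$ we have $\langle e_j,z_k-z_j\rangle\le-2\kappa$. If $X_{-j}$ contains at most one $1$, its posterior is within $O(n\varepsilon)=o(\kappa)$ of one of these points, so $\Psi_j$ vanishes there for large $n$. Two or more ones occur with probability at most $(n\varepsilon)^2$. Lemma~\ref{lem:dual} gives
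\[
U_j\ge\frac{\varepsilon\kappa^2}6-(n\varepsilon)^2=\frac{\kappa^4}{144n^2},
\]
which has order $n^{-10}$. A sufficiently small perturbation to faithful parameters retains half of this bound. \qed

\end{document}
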